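# The Minimax Cost of Group Fairness in Bandits with Biased Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Schumann, Lang, Mattei and Dickerson introduced a contextual bandit problem in which $n$ arms are divided into groups of equal average merit, and the feedback from a sensitive group carries an unknown linear bias. They bounded the true regret by roughly $(n\ln(nT/\delta)/\lambda)^{1/2}T^{2/3}$, where $\lambda$ measures the diversity of the contexts. We determine the optimal rate. Suppose there are $m$ groups, contexts have dimension $d$, and groups $P_1,\dots,P_{m-1}$ are biased. Beyond an explicit polynomial horizon, the minimax regret at confidence $1-\delta$ is
$$\Theta\big((\Gamma/\lambda)^{1/3}T^{2/3}\big),\qquad \Gamma=\sum_{j<m}\Big(\min\{d,\ln(m|P_j|)\}+\ln\tfrac1\delta\Big).$$
The constants are absolute, and the lower bound holds for every partition into groups of at least two arms. The same formula without $\ln(1/\delta)$ gives the minimax expected regret. Under a margin condition with exponent $\alpha$, the optimal power of the horizon falls to $T^{2/(3+\alpha)}$.

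> *Far better an approximate answer to the right question, which is often vague, than an exact answer to the wrong question, which can always be made precise.*
>
> John Tukey

## 1 Introduction

In a contextual multi-armed bandit (CMAB) problem, an agent repeatedly sees a slate of options, selects one, and learns from the feedback on that selection. When the options are people, the feedback is often a human judgment, and it may be systematically harsher on one group. An agent that optimizes this feedback will reproduce the bias.

Schumann et al. [15] proposed a model in which the bias can be removed. Each arm has its own linear reward, and feedback from a sensitive group is shifted by an unknown linear function of the context. The groups are assumed to be equally good on average, which identifies the shift. Their main theorem bounds the regret of GroupFairTopInterval, measured in unbiased rewards, by
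$$O\Big(\sqrt{\tfrac{n}{\lambda}\ln\tfrac{2nT}{\delta}}\;T^{2/3}\Big)\tag{1}$$
plus a term polylogarithmic in $T$. Here $\lambda=l/d$ in their notation. They give no lower bound.

Equation (1) suggests that correcting the bias becomes expensive when there are many arms. This is plausible, since a group average depends on every arm in the group, including arms that are never worth pulling. We show that the cost is much smaller, and we find it up to a constant factor.

**Running Example.** An employer fills one position per week. Each of $n$ recruiting channels proposes a candidate, and the channels fall into two groups according to the population they serve. The employer sees an early review of each hire, but reviewers undervalue certain qualifications in one population. To measure this effect, the employer must sometimes hire through weak channels. We ask how much performance it has to give up in doing so.

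**Contributions.** We give an algorithm, GroupFairAudit, and prove the following.

1. For two groups, the coefficient of $T^{2/3}$ in (1) can be replaced by $\big((\min\{d,\ln(2|P_1|)\}+\ln\frac1\delta)/\lambda\big)^{1/3}$ (Theorem 1). The polynomial dependence on $n$ and the logarithm of $T$ disappear, and the powers of $1/\lambda$ and $\ln(1/\delta)$ drop from $1/2$ to $1/3$.
2. For any number of groups of any sizes, the coefficient is $(\Gamma/\lambda)^{1/3}$ (Theorem 2).
3. Under a margin condition the power of $T$ improves, reaching $\sqrt T$ when the gap between the best arms has a bounded density (Theorem 3).
4. The leading terms in all three results are optimal up to constants (Theorem 4).

## 2 Related Work

Joseph et al. [9] began the study of fairness in bandits with a meritocratic constraint on individual arms. Grazzi et al. [8] compare candidates by their rank within their own group. Xue et al. [17] obtain nearly matching bounds under a Lipschitz fairness constraint on the policy. These objectives do not require estimating a bias from arms that the agent would otherwise avoid.

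After [15], the closest work is that of Gaucher, Carpentier and Giraud [6]. They consider a fixed action set, one shared coefficient vector and a scalar bias. They prove regret $O((\kappa_*\ln T)^{1/3}T^{2/3})$ for a geometric constant $\kappa_*$, and a lower bound of order $\kappa_*^{1/3}T^{2/3}$ on certain action sets. We borrow their idea of estimating the bias from a separate sample. Our lower bound also shares their basic mechanism, in which only poor actions reveal the bias. In our problem the bias is a vector for each group and is evaluated at new contexts in every round. The quantity $\Gamma$ arises from these two features.

Biased feedback is a form of partial monitoring. Kirschner, Lattimore and Krause [11, 12] prove $\tilde O(T^{2/3})$ regret for globally observable contextual games with a known context distribution. Their bound involves an alignment constant and an information gain that scales with the parameter dimension, which here is $nd$. Balagopalan et al. [3] treat finite contextual games through an online estimation oracle. Neither result gives the dependence on the groups found here, and we do not need to know the context distribution.

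Several of our tools are standard. The arm selection routine is the layered scheme of Auer [2] and Chu et al. [4], and we claim no novelty for its $\tilde O(\sqrt{ndT})$ cost. Importance weighting combined with the contexts of unpulled arms appears in Kim et al. [10]. Saving a logarithm by sampling apparent winners more often goes back to median elimination [5]. Margin conditions for linear CMABs were used by Goldenshluger and Zeevi [7]. The $\ln(1/\delta)$ part of our lower bound adapts the argument of Mannor and Tsitsiklis [13].

## 3 Preliminaries

The $n$ arms are partitioned into known groups $P_1,\dots,P_m$, with $m\ge2$ and $|P_j|\ge2$. We write $j(i)$ for the group of arm $i$. In round $t$ the agent sees contexts $x_t=(x_{1,t},\dots,x_{n,t})$, with $x_{i,t}\in\mathbb R^d$, and pulls an arm $a_t$. The tuples $x_t$ are i.i.d. from an unknown distribution satisfying
$$\|x_{i,t}\|\le1,\qquad \Sigma_i:=\mathbb E[x_{i,t}x_{i,t}^\top]\succeq\lambda I .$$
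Taking traces gives $\lambda\le1/d$. Contexts of different arms may be dependent.

The analysis in [15] uses a parameter $l$ such that the Gram matrix of $G$ independent contexts has expected smallest eigenvalue at least $Gl/d$. By concavity of the smallest eigenvalue, this implies our condition with $\lambda=l/d$.

### 3.1 Regret with Societal Bias

The true reward of arm $i$ is $\beta_i\cdot x_{i,t}$. The agent observes only
$$y_t=\theta_{a_t}\cdot x_{a_t,t}+\xi_t,\qquad \theta_i=\beta_i+\psi_{j(i)},$$
where the $\xi_t$ are independent standard Gaussians. The last group is unbiased, so $\psi_m=0$. We assume $\|\beta_i\|\le1$ and $\|\psi_j\|\le2$. Appendix A.4 removes the bound on the bias, and the need to know $\lambda$, at an additive cost logarithmic in $T$.

The groups have equal average merit: the vector $|P_j|^{-1}\sum_{i\in P_j}\beta_i$ does not depend on $j$. Schumann et al. state this assumption in words. We use the vector form, which is the one their bias correction needs. It gives
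$$\psi_j=\mu_j-\mu_m,\qquad\text{where }\ \mu_j=\frac1{|P_j|}\sum_{i\in P_j}\theta_i .$$
The true regret is
$$R^*(T)=\sum_{t=1}^Tr_t,\qquad r_t=\max_i\beta_i\cdot x_{i,t}-\beta_{a_t}\cdot x_{a_t,t}\in[0,2].$$

### 3.2 Margins and Rates

Let $\mathrm{gap}_t$ be the smallest positive regret of any arm in round $t$, or $\infty$ if all arms tie. For $\alpha\ge0$ and $D\ge4$, the *margin condition* is
$$\Pr(\mathrm{gap}_t\le u)\le F(u):=\min\{1,(Du)^\alpha\}\qquad\text{for all }u>0 .$$
When $\alpha=0$ it imposes nothing, and we are in the setting of [15].

For $\delta\in(0,1]$ and $j<m$, define
$$\gamma_j=\min\{d,\ln(m|P_j|)\}+\ln\tfrac1\delta,\qquad \Gamma=\sum_{j<m}\gamma_j,\qquad K=nd\,\ln\tfrac{2nT}{\delta}\,\ln^3(2T),$$
and set $\gamma_m=\Gamma$. Let $\epsilon>0$ solve $\lambda T\epsilon^3F(\epsilon)=\Gamma$. Our target rate is
$$\Phi:=\frac{\Gamma}{\lambda\epsilon^2}=T\epsilon F(\epsilon)=\min\Big\{\Big(\frac\Gamma\lambda\Big)^{\frac13}T^{\frac23},\ \Big(\frac\Gamma\lambda\Big)^{\frac{1+\alpha}{3+\alpha}}(D^\alpha T)^{\frac2{3+\alpha}}\Big\}.\tag{2}$$

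We say there are *few groups* if $\ln m\le d+\ln(1/\delta)$, and *many groups* otherwise. Two groups are always few. The letters $c,C$ denote positive constants that depend only on $\alpha$ and may change between lines. For a random scalar or vector $X$, we write $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$.

## 4 Group Fair Contextual Bandits with Audits

GroupFairAudit uses two kinds of rounds. *Audit rounds* estimate the group means $\mu_j$. *Play rounds* run a bandit routine on bias-corrected rewards. The two kinds keep separate data.

An audit does not try to learn each arm. It may even be shorter than the number of arms in the group.

---

**Algorithm 1: Audit$(j,N)$**

1. For $N$ rounds, pull a uniformly random arm of $P_j$ and record the contexts of all arms of $P_j$.
2. For $i\in P_j$, let $S_i=\frac1N\sum_tx_{i,t}x_{i,t}^\top$, summing over all $N$ rounds.
3. Obtain $J_i$ from $S_i$ by inverting the eigenvalues that are at least $\lambda/2$ and setting the others to zero.
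4. Return $\hat\mu=\frac1N\sum_tJ_{a_t}x_{a_t,t}\,y_t$.

---

For the play rounds, let
$$H=\lceil\log_2(2T)\rceil,\qquad w=3+\sqrt{\ln m\,\ln(1+T)+2\ln(4nHT^2/\delta)} .$$
Each pair of a level $h\le H$ and an arm $i$ stores its own observations $(x,y)$. From these it forms $V_{h,i}=I+\sum xx^\top$ and $\hat\theta_{h,i}=V_{h,i}^{-1}\sum xy$. Its width in round $t$ is $\sigma_{h,i}=(x_{i,t}^\top V_{h,i}^{-1}x_{i,t})^{1/2}$.

---

**Algorithm 2: GroupFairAudit**

**Input:** $T,\delta,\lambda,\alpha,D$ and the groups.

1. For $j=1,\dots,m$, set $N_j=\lceil\gamma_j/(\lambda\epsilon^2)\rceil$ and $\hat\mu_j=\text{Audit}(j,N_j)$.
2. In each play round $t$, set $\hat\psi_j=\hat\mu_j-\hat\mu_m$ and $A=\{1,\dots,n\}$. For $h=1,\dots,H$:
   - If some $i\in A$ has $w\sigma_{h,i}>2^{-h}$, pull the first such arm, store the observation at $(h,i)$, and end the round.
   - Otherwise compute the scores $(\hat\theta_{h,i}-\hat\psi_{j(i)})\cdot x_{i,t}$ for $i\in A$. Remove from $A$ all arms more than $2^{1-h}$ below the best score.

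   If no arm has been pulled, pull the first arm of $A$ and store nothing.
3. *(Many groups only.)* Let $Q=\lceil T/(m-1)\rceil$. Whenever the number of play rounds given to a group $j<m$ reaches $2^{k-1}Q$ for some $k\ge1$, replace $\hat\mu_j$ by $\text{Audit}(j,2^kN_j)$.

---

In the running example, the employer first makes a batch of random hires within each population. It uses the files of all candidates, hired or not, to turn the reviews into an estimate of the bias. It then subtracts this estimate in later comparisons.

**Theorem 1.** *For two groups, of which $P_1$ is biased, GroupFairAudit with $\alpha=0$ satisfies*
$$R^*(T)\le C\left(\frac{\min\{d,\ln(2|P_1|)\}+\ln\frac1\delta}{\lambda}\right)^{1/3}T^{2/3}+C\sqrt{KT}$$
*with probability at least $1-\delta$, and also in expectation.*

*Proof Sketch.* An audit of length $N$ has error of order $(\lambda N)^{-1/2}$ in each fixed direction, whatever the dimension and the size of the group. In a play round, the error matters only along the contexts of the sensitive arms. We can control either these $|P_1|$ directions or a net of $5^d$ directions, whichever set is smaller. Hence $O(\Gamma/(\lambda\epsilon^2))$ audit rounds give corrections accurate to $O(\epsilon)$. The play rounds then cost $O(\epsilon T+\sqrt{KT})$, and (2) balances the two contributions. Appendix A.1 gives the full proof. ∎

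With many groups, some initial audits will by chance be too favorable, and the agent will prefer those groups. Making all the audits accurate at once would cost a further logarithm of $m$. Step 3 avoids this by repeating an audit only when its group is selected often.

**Theorem 2.** *For any $m\ge2$, GroupFairAudit with $\alpha=0$ satisfies*
$$R^*(T)\le C(\Gamma/\lambda)^{1/3}T^{2/3}+C\sqrt{KT}$$
*with probability at least $1-\delta$, and also in expectation.*

For expected regret one takes $\delta=1$. Since $\Gamma\le m\ln(n/\delta)$ and $d\le1/\lambda$, this bound never exceeds a constant multiple of (1).

For multiple groups, Schumann et al. assume a known center for the true rewards in place of an unbiased group. After subtracting the center, this means $\psi_j=\mu_j$ for all $j\le m$. Our proof covers this variant by treating all $m$ groups as biased, setting $\hat\psi_j=\hat\mu_j$, and summing $\Gamma$ over all groups.

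Finally, shorter audits suffice when near ties are rare.

**Theorem 3.** *Suppose the margin condition holds and there are few groups. Then GroupFairAudit satisfies*
$$R^*(T)\le C\,\Phi+C\lambda K^2/\Gamma$$
*with probability at least $1-\delta$, and also in expectation.*

The second term is polylogarithmic in $T$. For $\alpha=1$, the first is $O(\sqrt{D\Gamma T/\lambda})$.

## 5 Lower Bounds

**Theorem 4.** *There are $c,\delta_0>0$, depending only on $\alpha$, with the following property. Fix any partition as in Section 3, and any $d\ge2$, $\lambda\le1/(4d)$, $D\ge4$ and $T\ge1$. For every $\delta\le\delta_0$ and every algorithm, some instance satisfying the margin condition has*
$$\Pr\big(R^*(T)\ge c\min\{T,\Phi\}\big)>\delta .$$
*For every algorithm, some such instance also has $\mathbb ER^*(T)\ge c\min\{T,\Phi\}$, where $\Phi$ is evaluated at $\delta=1$.*

*Proof Sketch.* We hide a codeword in the bias of each sensitive group. Half of the group's arms occasionally receive a random codeword as their context, and they are worth pulling only when it equals the hidden one. Their feedback reveals nothing, because the bias cancels the unknown part of their reward. The other arms reveal the codeword slowly, at constant regret per pull.

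The code for group $j$ can have size $\exp(c\min\{d,\ln(m|P_j|)\})$ while still leaving a constant chance that some arm holds a match. The agent must therefore pay to learn these codewords, or keep missing matches. Appendix A.3 gives the full proof. ∎

In the range of Theorem 4, with $\alpha=0$, the minimax regret is therefore
$$\Theta\big(\min\{T,\ (\Gamma/\lambda)^{1/3}T^{2/3}\}\big)\qquad\text{for all }T\ge\lambda^2K^3/\Gamma^2 .$$
Up to logarithms, this threshold is at most $n^3d$. With few groups and any $\alpha$, the minimax regret is $\Theta(\min\{T,\Phi\})$ once $\Phi\ge\lambda K^2/\Gamma$.

All true group means are zero in our hard instances. The lower bound thus also applies to the variant with a known center: leave a smallest group unbiased, which loses at most half of $\Gamma$.

## 6 General Discussion & Ethical Implications

The formula for $\Gamma$ shows which modeling choices are costly. Adding arms to a sensitive group has at most a logarithmic effect on the leading term, and adding arms to the unbiased group has none. Adding groups has a polynomial effect, because each needs its own audit.

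Theorem 4 shows that some knowingly suboptimal selections are unavoidable in the worst case. In hiring or lending, real people bear the cost of these selections, which is a reason to keep audits as short as possible.

The guarantees also rest on equal average merit, which biased feedback cannot test. Any true difference between group averages will be treated as bias. Whether that is appropriate has to be decided outside the algorithm.

## 7 Conclusion & Future Research

We determined, up to constant factors, the leading cost of correcting group bias in the model of Schumann et al. The result covers the horizon, dimension, context diversity, confidence level and all group sizes.

We have not optimized the lower-order terms, so our bounds need not match at short horizons. When $\alpha>0$ and there are many groups, Theorem 3 can be applied with $\delta=1/m$, but this leaves a gap of at most a factor $\ln m$. Adapting to an unknown margin and allowing overlapping groups also remain open.

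## Appendix A: Proofs

For the upper bounds we may assume $\epsilon\le1$, since otherwise $R^*(T)\le2T\le2\Phi$. We let the algorithm run until it completes $T$ play rounds, which can only increase its regret. Put $p=\ln(e/\delta)$, so that $1\le p\le\gamma_j$ for every $j$.

We use two published results.

**Fact 1 (Bernstein's inequality in Euclidean space [14]).** Let $X_t$ be independent random vectors with $\sum_t\mathbb E\|X_t\|^k\le k!\,b^{k-1}$ for all integers $k\ge2$. Then $Y=\sum_t(X_t-\mathbb EX_t)$ satisfies $\Pr(\|Y\|\ge s)\le2\exp\big(-s^2/(Cb(1+s))\big)$. Consequently $\|Y\|_{L^q}\le C(\sqrt{qb}+qb)$ for $q\ge2$.

**Fact 2 ([1], Theorem 2 and Lemma 11).** Consider ridge regression with regularizer $I$, at most $T$ adaptively chosen contexts of norm at most 1, standard Gaussian noise, and $\|\theta\|\le3$. With probability at least $1-\delta'$, at all times and for all $x$,
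$$|(\hat\theta-\theta)\cdot x|\le\Big(3+\sqrt{d\ln(1+T)+2\ln(1/\delta')}\Big)\sqrt{x^\top V^{-1}x}.$$
Moreover, $\sum_sx_s^\top V_{s-1}^{-1}x_s\le2d\ln(1+T)$ always holds.

### A.1 Two Groups and Few Groups

We begin with three lemmas.

**Lemma 1.** *Let $\hat\mu=\mathrm{Audit}(j,N)$ and $\kappa=1/(\lambda N)$. For fixed $u$ with $\|u\|\le1$ and any $q\ge2$,*
$$\|u\cdot(\hat\mu-\mu_j)\|_{L^q}\le C(\sqrt{q\kappa}+q\kappa).$$

*Proof.* Let $\Pi_i=I-J_iS_i$. This is the orthogonal projection onto the eigenvectors of $S_i$ with eigenvalue below $\lambda/2$. Conditionally on all the contexts of the audit, $\hat\mu$ has mean
$$\frac1{|P_j|}\sum_{i\in P_j}J_iS_i\theta_i=\mu_j-\frac1{|P_j|}\sum_{i\in P_j}\Pi_i\theta_i .\tag{3}$$

*Fluctuation around (3).* Write $u\cdot\hat\mu=\sum_tW_ty_t$ with $W_t=u^\top J_{a_t}x_{a_t,t}/N$. Given the contexts, the summands are independent and $|W_t|\le2\kappa$. Since $J_iS_iJ_i=J_i$,
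$$\sum_t\mathbb E[W_t^2\mid\text{contexts}]=\frac1{N|P_j|}\sum_{i\in P_j}u^\top J_iu\le2\kappa .$$
Also $|y_t|\le3+|\xi_t|$, and $\mathbb E(3+|\xi_t|)^k\le k!\,\mathbb Ee^{3+|\xi_t|}\le Ck!$. Thus Fact 1 applies conditionally with $b=C\kappa$, and the fluctuation obeys the claimed bound.

*The last term of (3).* Fix $i$, drop it from the notation, and define
$$B=\sup_{\|\theta\|\le1}\|\Pi\theta\|_{L^q}\le1,$$
where the supremum is over deterministic $\theta$. For such a $\theta$, let $z=\Sigma^{-1}\theta$, so that $\|\lambda z\|\le1$. We have $\Pi\theta=\Pi(\Sigma-S)z+S\Pi z$, and hence
$$\|\Pi\theta\|\le\|(\Sigma-S)z\|+\tfrac12\|\Pi(\lambda z)\| .$$
The vectors $X_t=x_{i,t}x_{i,t}^\top z/N$ satisfy $\|X_t\|\le\kappa$ and $\sum_t\mathbb E\|X_t\|^2\le z^\top\Sigma z/N\le\kappa$. Fact 1 therefore gives
$$B\le C(\sqrt{q\kappa}+q\kappa)+B/2 .$$
Solving for $B$ and using $\|\theta_i\|\le3$ in (3) completes the proof. ∎

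We will combine Lemma 1 with two elementary observations. The maximum of $M$ random variables has $L^q$ norm at most $M^{1/q}$ times the largest of their $L^q$ norms. Also, there is a set $\mathcal N$ of at most $5^d$ unit vectors such that $\|z\|\le2\max_{u\in\mathcal N}|u\cdot z|$ for all $z\in\mathbb R^d$.

**Lemma 2.** *Suppose there are few groups. For a fixed context tuple $x$, let $E(x)=\max_i|(\hat\psi_{j(i)}-\psi_{j(i)})\cdot x_i|$. Then $\|E(x)\|_{L^{(2+\alpha)p}}\le C\epsilon$.*

*Proof.* Let $e_j=\hat\mu_j-\mu_j$ and $q_j=(2+\alpha)\gamma_j$. Audit $j$ has $\kappa\le\epsilon^2/\gamma_j$, so Lemma 1 gives $\|u\cdot e_j\|_{L^{q_j}}\le C\epsilon$ whenever $\|u\|\le1$. Define
$$Z_j=\max_{i\in P_j}|e_j\cdot x_i|\quad(j<m),\qquad Z_m=\max_{i\notin P_m}|e_m\cdot x_i| .$$

If $d\le\gamma_j$, we bound $Z_j\le\|e_j\|$ through $\mathcal N$, which has at most $e^{2\gamma_j}$ elements. If $d>\gamma_j$, the maximum defining $Z_j$ has at most $e^{\gamma_j}$ terms. For $j<m$ this follows from the definition of $\gamma_j$. For $j=m$ it follows from $\sum_{k<m}|P_k|\le\prod_{k<m}|P_k|\le e^\Gamma$. In both cases $\|Z_j\|_{L^{q_j}}\le C\epsilon$.

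Because there are few groups, $q=\min_jq_j$ is at least $(2+\alpha)\max\{p,\ln m\}$. Since $E(x)\le2\max_jZ_j$, we obtain $\|E(x)\|_{L^q}\le Cm^{1/q}\epsilon\le C\epsilon$. ∎

From now on $t$ indexes play rounds. Using the estimates in force in round $t$, define
$$g_{i,t}=(\theta_i-\hat\psi_{j(i)})\cdot x_{i,t},\qquad \bar r_t=\min\{2,\ \max_ig_{i,t}-g_{a_t,t}\}.$$
The next lemma is the argument of [2, 4] with known offsets added.

**Lemma 3.** *For any number of groups, $\sum_{t\le T}\bar r_t^2\le CK$ with probability at least $1-\delta/(2T)$.*

*Proof.* We first show that, with this probability,
$$|(\hat\theta_{h,i}-\theta_i)\cdot x_{i,t}|\le w\sigma_{h,i}\qquad\text{for all }h,i,t.\tag{4}$$
With many groups we have $d<\ln m$, and (4) follows from Fact 2 with $\delta'=\delta/(2nHT)$.

With few groups, the estimates $\hat\psi_j$ never change. Condition on them and on all play contexts, and give each level its own independent noise sequence. The width test at level $h$ uses no rewards. So, by induction on time, the rounds and arms stored at level $h$ are determined by the noise at lower levels.

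Given that noise, level $h$ is a fixed-design regression, with error
$$x^\top V^{-1}\sum_sx_s\xi_s-x^\top V^{-1}\theta_i$$
at $x=x_{i,t}$. The first term is a centered Gaussian with variance at most $\sigma_{h,i}^2$. The second has absolute value at most $3\sigma_{h,i}$. A union bound over $h,i,t$ proves (4).

On the event (4), a maximizer of $g_{i,t}$ is never removed, and every arm surviving level $h$ is within $2^{2-h}$ of it. A round stored at level $h$ therefore has $\bar r_t\le2^{3-h}\le8w\sigma_{h,a_t}$. For $h=1$ this uses $\bar r_t\le2$. An unstored round has $\bar r_t\le2/T$. Applying the last part of Fact 2 to each pair $(h,i)$ gives
$$\sum_t\bar r_t^2\le128\,w^2Hnd\ln(1+T)+4\le CK.\qquad∎$$

**Proof of Theorem 1, and of Theorem 2 for few groups.** The audits take $\sum_jN_j\le4\Phi$ rounds. With $E_t=E(x_t)$, each play round has $r_t\le\bar r_t+2E_t$. On the event of Lemma 3, Cauchy–Schwarz gives
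$$R^*(T)\le8\Phi+C\sqrt{KT}+X,\qquad X=2\sum_tE_t .$$
The play contexts are independent of the audits, so Lemma 2 gives $\|X\|_{L^p}\le C\epsilon T=C\Phi$.

By Markov's inequality, $X\le e\|X\|_{L^p}$ except with probability $e^{-p}=\delta/e$. The total failure probability is at most $\delta/e+\delta/2\le\delta$. For the expectation, $\mathbb EX\le\|X\|_{L^p}$, and the failure of Lemma 3 contributes at most $2T\cdot\delta/(2T)\le1\le\Phi$. ∎

**Proof of Theorem 3.** Let $\omega_t=\min\{1,\epsilon/\mathrm{gap}_t\}^{1+\alpha}$. We claim that
$$r_t\le\frac{4\bar r_t^2}{\epsilon}+\epsilon\,\omega_t\Big(1+\frac{4E_t}{\epsilon}\Big)^{2+\alpha}.\tag{5}$$
If $r_t>0$, then $\mathrm{gap}_t\le r_t\le\max\{2\bar r_t,4E_t\}$, and there are three cases.

- If $r_t\le\epsilon$, then $\omega_t=1$ and the second term of (5) suffices.
- If $\epsilon<r_t\le2\bar r_t$, the first term suffices.
- If $\epsilon<r_t\le4E_t$, then $\omega_t\ge(\epsilon/(4E_t))^{1+\alpha}$, so the second term is at least $4E_t$.

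Since $F(su)\le s^\alpha F(u)$ for $s\ge1$,
$$\mathbb E\omega_t\le\int_0^1F\big(\epsilon s^{-1/(1+\alpha)}\big)\,ds\le(1+\alpha)F(\epsilon).$$
The $\omega_t$ are i.i.d. in $[0,1]$, so $\mathbb E\exp(\sum_t\omega_t)\le\exp(2T\,\mathbb E\omega_1)$. It follows that
$$\Big\|\sum_t\omega_t\Big\|_{L^p}\le C(TF(\epsilon)+p)\le CTF(\epsilon),$$
where we used $p\le\Gamma=\lambda\epsilon^3TF(\epsilon)\le TF(\epsilon)$.

Let $X$ be the sum over $t$ of the second term in (5). Given the play contexts, Lemma 2 and Minkowski's inequality bound its conditional $L^p$ norm by $C\epsilon\sum_t\omega_t$. Hence $\|X\|_{L^p}\le C\epsilon TF(\epsilon)=C\Phi$.

On the event of Lemma 3, the first terms in (5) sum to at most
$$CK/\epsilon=CK\sqrt{\lambda\Phi/\Gamma}\le C(\Phi+\lambda K^2/\Gamma).$$
Add the audit cost $8\Phi$ and conclude as in the previous proof. ∎

### A.2 Many Groups

**Proof of Theorem 2 for many groups.** Here $\gamma_j=\gamma:=d+\ln(1/\delta)$ for all $j<m$. Call the audit of group $j<m$ with length $2^kN_j$ *audit $(j,k)$*, so that $k=0$ is the initial audit. Let $e_{j,k}$ be its error, with $e_{j,k}=0$ if it is never run.

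Every audit uses fresh rounds. Lemma 1 with $q=2\gamma\ge p$, together with the set $\mathcal N$, gives
$$\mathbb E\|e_{j,k}\|^p\le(C\epsilon2^{-k/2})^p\,\Pr\big((j,k)\text{ is run}\big).\tag{6}$$
In the same way, $e_m=\hat\mu_m-\mu_m$ satisfies $\|e_m\|_{L^p}\le C\epsilon$.

*Cost of the audits.* If group $j$ receives $T_j$ play rounds, the sum of $2^k$ over its audits is at most $1+4T_j/Q$. Therefore
$$\sum_{(j,k)\text{ run}}2^k\le W:=5(m-1).\tag{7}$$
The audits take at most $WN_1+N_m\le12\Phi$ rounds.

*Cost of the play rounds.* For $j<m$, let $\eta_{j,t}=\|\hat\mu_j-\mu_j\|$ in play round $t$, and let $\eta_{m,t}=0$. Let $i_t^*$ be the first truly optimal arm. Then
$$r_t\le\bar r_t+2\|e_m\|+\eta_{j(i_t^*),t}+\eta_{j(a_t),t}.\tag{8}$$
The arm $i_t^*$ depends only on $x_t$, so it is independent of all the $\eta_{j,t}$. By (6),
$$\|\eta_{j(i_t^*),t}\|_{L^p}\le\max_{j<m}\sum_k\|e_{j,k}\|_{L^p}\le C\epsilon .$$

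The selected arm does depend on the errors. However, audit $(j,k)$ stays in force for at most $2^kQ$ selections of group $j$, so
$$\sum_t\eta_{j(a_t),t}\le Q\sum_{j,k}2^k\|e_{j,k}\| .$$
Hölder's inequality with (6) and (7) gives
$$\mathbb E\Big(\sum_{j,k}2^k\|e_{j,k}\|\Big)^p\le W^{p-1}\sum_{j,k}2^k\,\mathbb E\|e_{j,k}\|^p\le(CW\epsilon)^p .$$
Since $m-1\le\Gamma\le T$, we have $QW\le10T$. Thus the last three terms of (8), summed over $t$, have $L^p$ norm at most $C\epsilon T=C\Phi$. Lemma 3 and Markov's inequality finish the proof as in A.1. ∎

### A.3 Lower Bounds

We now prove Theorem 4. Put
$$\bar\epsilon=\min\{\epsilon,1\},\qquad\Delta=\bar\epsilon/8,\qquad\phi=F(\Delta/4)/2,\qquad\bar\Phi=\min\{T,\Phi\}.$$
The definitions give
$$\bar\Phi=T\bar\epsilon F(\bar\epsilon)\le\frac{\Gamma}{\lambda\bar\epsilon^2},\qquad T\phi\ge cTF(\bar\epsilon)\ge c.\tag{9}$$

**Parameters.** Write $\mathbb R^d=\mathbb R\times\mathbb R^{d-1}$ and let $\mathcal V=\{\pm(d-1)^{-1/2}\}^{d-1}$. An instance has hidden vectors $v_1,\dots,v_{m-1}\in\mathcal V$, and we set $v_m=0$.

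In group $j$, call $k_j=\lfloor|P_j|/2\rfloor$ of the arms *candidates* and the rest *probes*. With $\tau_j=k_j/(|P_j|-k_j)\in[\frac12,1]$, set
$$\beta_i=(\tfrac12,\Delta v_j)\ \text{ for candidates},\qquad \beta_i=-\tau_j(\tfrac12,\Delta v_j)\ \text{ for probes},\qquad\psi_j=(0,-\Delta v_j).$$
The norm bounds hold, and every group has true mean zero. One candidate of $P_m$ is called the *safe arm*.

**Contexts.** Let $\zeta=\pm\sqrt{2\lambda(d-1)}\,\mathbf e_k$, with a uniform sign and a uniform coordinate $k$, drawn independently for each arm and round. The default context is $(\frac12,\zeta)$ for probes and for the safe arm. It is $(-\frac12,\zeta)$ for all other candidates.

Each round is independently *live* with probability $\phi\le\frac12$. In a live round, the safe arm receives $(3\Delta/2,0)$ instead of its default. Some candidates of biased groups also receive a context $(0,z)$ with $z\in\mathcal V$, which we call an *offer* of $z$.

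The offers are specified in the two cases below. Their law never depends on the hidden vectors. Each offer in group $j$ is either a *match*, meaning $z=v_j$, or satisfies $z\cdot v_j\le\frac12$.

These instances have four properties.

- *Diversity.* All contexts have norm at most 1. Default contexts have second moment $\mathrm{diag}(\frac14,2\lambda I)$ and occur with probability at least $\frac12$. As $\lambda\le\frac18$, we get $\Sigma_i\succeq\lambda I$.
- *Rewards.* The safe arm earns $3\Delta/4$ in live rounds and $\frac14$ otherwise. A match earns $\Delta$, and any other offer earns at most $\Delta/2$. Every remaining arm earns at most $-\frac12(\frac14-\Delta)\le-\frac1{16}$. In particular, each probe pull costs at least $\frac1{16}$.
- *Margin.* The gap is at least $\Delta/4$ in live rounds and exceeds $\frac14$ otherwise. Since $\phi\le F(\Delta/4)$ and $F(\frac14)=1$, the margin condition holds.
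- *Information.* Every candidate has $\theta_i=(\frac12,0)$, so its feedback is uninformative. For a probe of group $j$, the part of the mean feedback that depends on $v_j$ has absolute value at most $2\Delta\sqrt{2\lambda}$.

Let $L$ be the number of live rounds and let $\mathcal L=\{L\ge T\phi/2\}$. By (9) and the Paley–Zygmund inequality, $\Pr(\mathcal L)\ge c_1$ for some $c_1>0$ depending only on $\alpha$. On $\mathcal L$ we have $L\Delta\ge c\bar\Phi$.

Write $\gamma_j^0=\min\{d,\ln(m|P_j|)\}\ge1$ and $\Gamma^0=\sum_{j<m}\gamma_j^0$. Since $\Gamma=\Gamma^0+(m-1)\ln(1/\delta)$, one of the following two cases applies.

**Case 1: $\Gamma^0\ge\Gamma/2$.**

*Codes.* By Hoeffding's inequality, each point of $\mathcal V$ has inner product above $\frac12$ with at most a fraction $e^{-(d-1)/8}\le e^{-d/16}$ of $\mathcal V$. Greedy selection therefore gives a code $\mathcal C_j\subset\mathcal V$ of size $M_j=\lceil e^{\gamma_j^0/16}\rceil\ge2$, with inner products at most $\frac12$ between distinct codewords. Draw each $v_j$ independently and uniformly from $\mathcal C_j$.

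Let $\nu_j=\gamma_j^0/(12\Gamma^0)$. In a live round, each candidate of group $j<m$ independently makes an offer with probability $\nu_jM_j/k_j$, and the offer is uniform on $\mathcal C_j$. This probability is at most $\frac12$, because
$$\gamma_j^0M_j\le2\gamma_j^0e^{\gamma_j^0/16}\le e^{\gamma_j^0}\le m|P_j|,\qquad \Gamma^0k_j\ge\frac m2\cdot\frac{|P_j|}3 .$$
In a live round, group $j$ thus offers each of its codewords $\nu_j$ times in expectation.

*Limited probing.* Condition on any set of live rounds for which $\mathcal L$ holds. Let $N=\lfloor\Gamma^0/(320\lambda\Delta^2)\rfloor$. Modify the algorithm so that, instead of making probe pull number $N+1$, it switches to the safe arm forever. Whenever this switch occurs, the original algorithm has regret at least $(N+1)/16\ge c\bar\Phi$, by (9).

Let $\mathcal H$ be the full history of the modified algorithm, including its random seed. We compare its law with the law obtained by setting all $v_j=0$ and keeping the same contexts. Each probe pull contributes at most $4\lambda\Delta^2$ to the Kullback–Leibler divergence, and other pulls contribute nothing. Since the $v_j$ are independent,
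$$\sum_{j<m}I(v_j;\mathcal H)\le I(v_1,\dots,v_{m-1};\mathcal H)\le4\lambda\Delta^2N\le\Gamma^0/80 .$$

Let $s_j$ be the success probability of the best guess $\hat v_j$ of $v_j$ from $\mathcal H$. The Donsker–Varadhan inequality, applied to the function $\ln M_j\cdot\mathbf 1\{\hat v_j=v_j\}$, gives
$$s_j\ln M_j\le I(v_j;\mathcal H)+\ln(2-1/M_j).$$
For integers $M\ge2$ we have $\ln(2-1/M)\le0.6\ln M$. Hence $s_j\le0.6+16\,I(v_j;\mathcal H)/\gamma_j^0$, and
$$\sum_{j<m}\nu_js_j\le\tfrac1{12}(0.6+0.2)=\tfrac1{15}.\tag{10}$$

*Regret in a live round.* Let $\mathcal M$ be the event that a match is offered. Given the hidden vectors, the offers are independent and the expected number of matches is $\frac1{12}$. So $\Pr(\mathcal M)\ge1-e^{-1/12}\ge\frac{23}{288}$.

Let $\mathcal K$ be the event that some offer has posterior probability above $0.9$ of being a match. Each group has at most one codeword with such a posterior. Group $j$ has one with probability at most $s_j/0.9$. The current offers are independent of the past and of the hidden vectors, so (10) gives
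$$\Pr(\mathcal K)\le\sum_{j<m}\nu_js_j/0.9\le\tfrac2{27}.$$

Now condition on everything the algorithm has seen, and suppose $\mathcal K$ fails. Taking an offer loses at least $\Delta/4$ with probability at least $0.1$. Taking any other arm loses at least $\Delta/4$ whenever $\mathcal M$ holds. In either case, the conditional mean of $\min\{r_t,\Delta\}$ is at least $\Delta/40$ times the conditional probability of $\mathcal M$. Therefore
$$\mathbb E\min\{r_t,\Delta\}\ge\frac\Delta{40}\Big(\frac{23}{288}-\frac2{27}\Big)\ge\frac{\Delta}{8000}.$$

The sum of $\min\{r_t,\Delta\}$ over live rounds lies in $[0,L\Delta]$. It is thus at least $L\Delta/16000$ with probability at least $1/16000$. On that event the original algorithm has regret at least $c\bar\Phi$, whether or not the switch occurs.

Averaging over the live sets and the prior, some fixed instance has
$$\Pr\big(R^*(T)\ge c\bar\Phi\big)\ge c_1/16000 .$$
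This proves Case 1 when $\delta_0<c_1/16000$. The argument also applies with $\delta=1$, where $\Gamma=\Gamma^0$, and so proves the bound on expected regret.

**Case 2: $(m-1)\ln(1/\delta)\ge\Gamma/2$.**

Fix $v\in\mathcal V$, and let every candidate of a biased group offer $v$ in every live round. In instance $0$, all hidden vectors equal $-v$. Instance $j$, for $1\le j<m$, changes $v_j$ to $v$. Let $R_0$ and $R_j$ denote the regrets of the same action sequence in these instances.

In a live round, the two instances have no optimal arm in common. Hence $R_0+R_j\ge L\Delta/4$. Choose $B=c_2\bar\Phi$, with $c_2\le1/128$ small enough that $R_0+R_j\ge2B$ on $\mathcal L$.

If $\Pr_0(R_0\ge B)>\delta$, we are done. Otherwise, taking $\delta_0\le c_1/4$ gives $\Pr_0(R_0<B\mid\mathcal L)\ge\frac34$. On $\{R_0<B\}$ there are at most $16B$ probe pulls. By averaging over groups and Markov's inequality, there is a $j<m$ for which the event
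$$\mathcal A=\Big\{R_0<B,\ \text{and the probes of }P_j\text{ are pulled at most }\tfrac{64B}{m-1}\text{ times}\Big\}$$
satisfies $\Pr_0(\mathcal A\mid\mathcal L)\ge\frac12$.

Stop the interaction when it is about to exceed this number of probe pulls in $P_j$. The stopped history determines $\mathcal A$. Each of these pulls contributes at most $16\lambda\Delta^2$ to the divergence between instances $0$ and $j$. So, given $\mathcal L$, the divergence between the stopped histories is at most
$$16\lambda\Delta^2\cdot\frac{64B}{m-1}\le\frac{16c_2\Gamma}{m-1}\le\frac14\ln\frac1\delta .$$
The binary divergence satisfies $\mathrm{kl}(a,b)\ge a\ln(1/b)-\ln2$. Data processing then gives $\Pr_j(\mathcal A\mid\mathcal L)\ge\sqrt\delta/4$.

On $\mathcal A\cap\mathcal L$ we have $R_j\ge B$. Thus $\Pr_j(R_j\ge B)\ge c_1\sqrt\delta/4>\delta$, provided $\delta_0<c_1^2/16$. ∎

### A.4 Unknown Diversity and Unbounded Bias

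Let $\lambda_*=\min_i\lambda_{\min}(\Sigma_i)$ and $\ell=\ln(4ndT^2/\delta)$. The matrix Chernoff bound [16] gives, for each arm $i$,
$$\Pr\Big(\lambda_{\min}\Big(\sum_{s\le t}x_{i,s}x_{i,s}^\top\Big)\le u\Big)\le d\,e^{u-t\lambda_*/2}.\tag{11}$$

*Estimating $\lambda_*$.* Let $\Lambda_t$ be the minimum over arms of the eigenvalue in (11). The agent observes it whichever arms it pulls. By (11), and a scalar Chernoff bound along an eigenvector attaining $\lambda_*$,
$$t\lambda_*/2-\ell\le\Lambda_t\le2t\lambda_*+\ell\qquad\text{for all }t\le T,$$
except with probability $\delta/(2T)$. Wait until the first time $t_0$ with $\Lambda_{t_0}\ge3\ell$. Unless the horizon ends first, $\ell/\lambda_*\le t_0\le9\ell/\lambda_*$. So $\lambda=\ell/t_0$ is a valid input within a factor 9 of $\lambda_*$.

*Reducing the bias.* In each biased group, pull one fixed arm $i$ for $N=\lceil C(d+\ell)/\lambda\rceil$ rounds, and let $\tilde\theta_j$ be its least squares estimate. By (11), its Gram matrix is at least $(N\lambda/4)I$ except with probability $e^{-\ell}$. On that event, $\|\tilde\theta_j-\theta_i\|^2$ is at most $4/(N\lambda)$ times a $\chi^2_d$ variable. It is therefore at most 1, except with a further probability $e^{-\ell}$.

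Subtract $\tilde\theta_j\cdot x$ from all later feedback of group $j$. The remaining bias is $\psi_j-\tilde\theta_j=(\theta_i-\tilde\theta_j)-\beta_i$, which has norm at most 2.

After these two steps, Theorems 1–3 hold with $\lambda=\lambda_*$ and with no bound on the bias. The regret increases by $O(m(d+\ell)/\lambda_*)$, and the failure probability increases by at most $\delta/T$.
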